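\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\note}[1]{\vskip 0.3cm\noindent\textit{#1:}}

\title{Left large deviations of the top eigenvalue for sums and products of randomly rotated matrices}
\author{Claude}
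\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the left large deviations, at speed $N^2$, of the top eigenvalue of $\A+\Um\B\Um^*$ and of $\A^{1/2}\Um\B\Um^*\A^{1/2}$, with $\Um$ Haar orthogonal or unitary. The matrices $\A$ and $\B$ have bounded spectra with arbitrary limiting distributions, and are positive semi-definite in the case of the product. At every position strictly above the deterministic lower bound on the top eigenvalue, the rate is given by an explicit concave maximization problem. The same problem governs both operations and both symmetry classes. The result extends to invariant ensembles with a wall, outside a countable set of positions when exactly one of the two matrices is fixed. A wall placed at or beyond the edge turns out to have no effect on the left rate. This answers a question of Mergny and Potters for sums and products of symmetric matrices. The sum of rectangular matrices is not treated.
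\end{abstract}

\tableofcontents

\section{Introduction}

Many questions about large random systems reduce to the probability that all the eigenvalues of a random matrix lie below a given level $x$. Examples are the stability of an equilibrium and the proportion of minima among the critical points of a landscape. If $x$ is below the edge of the limiting spectrum, a finite fraction of the $N$ eigenvalues has to move, and the probability decays exponentially in $N^2$. For \emph{one} matrix from an invariant ensemble, this \emph{left} large deviation is the cost of pushing a Coulomb gas, see Refs.~\cite{BAG,DM,VMB,WZ} and the review \cite{MS}.

For the sum or the product of two matrices there is in general no Coulomb gas. The \emph{right} large deviation, of speed $N$, can nevertheless be obtained by tilting with spherical integrals \cite{GM,McK,Mai,HM,GHR}. Mergny and Potters \cite{MP} gave a common description of it for fixed matrices and for invariant ensembles, by introducing ensembles with a wall. They closed their paper by asking for the left large deviation. The closest earlier results are the following.
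\begin{enumerate}
\item Ref.~\cite{GZ} gives the large deviations of the empirical measure when one matrix is Gaussian or Wishart. For two fixed spectra, Ref.~\cite{BGH} gives upper and lower bounds, which are known to match only on a special class of measures.
\item Ref.~\cite{NS} proves a large deviation principle for the spectrum of the sum of two \emph{complex} Hermitian matrices with bounded limiting densities. The rate involves the surface tension of hives, defined there as a limit of volumes, and the topology does not control the top eigenvalue.
\item Ref.~\cite{KKS} expresses the probability that $\A-\Um\B\Um^*$ is positive as an $N\times N$ determinant, again in the complex case.
\end{enumerate}

In this paper we obtain the left large deviation for sums and products, real ($\beta=1$) or complex ($\beta=2$). To describe the result, let $\A$ and $\B$ have bounded spectra with limiting quantile functions $f_A$ and $f_B$, and put $f(s)=x-f_A(1-s)$ and $g=f_B$. Suppose that $x$ exceeds by a fixed amount the smallest value that the top eigenvalue of the sum can take. Then
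\[
\Prob\big[\lmax(\A+\Um\B\Um^*)\le x\big]=\exp\Big[-\frac{\beta N^2}{2}\,J(f,g)+o(N^2)\Big].
\]
If the logarithmic energies $\Sigma(f)$ and $\Sigma(g)$ of the two spectra are finite,
\begin{equation}\label{eq:intro}
J(f,g)=\frac{1+\Sigma(f)+\Sigma(g)}{2}-\sup_h\int_0^1\!\!\int_0^1\log\Big[\frac{\partial_sh}{\pi}\,\sin\Big(\pi\,\frac{\partial_th}{\partial_sh}\Big)\Big]\dd t\,\dd s ,
\end{equation}
where $h(0,\cdot)=g$, $h(1,\cdot)=f$ and $0\le\partial_th\le\partial_sh$. All other spectra, including those with atoms, are covered by a limit of this formula. For the product of positive matrices with $\A$ bounded away from zero, one only has to take $f(s)=x/f_A(1-s)$. For an invariant ensemble, one adds its Coulomb gas energy and optimizes over its spectrum. It follows that the walls, which create up to three regimes in the right tail \cite{MP}, do not affect the left rate.

The method uses no spherical integral. Both events say that one matrix dominates another, and the flat measure on positive matrices is generated by about $N$ rank-one additions. The probability is therefore the partition function of a chain of interlacing spectra; for such chains see Ref.~\cite{FR}. The integrand in Eq.~\eqref{eq:intro} is known as the entropy of the bead model \cite{Sun,JP} and as the Lagrangian of free compression \cite{ST}. For $\beta=2$ the chain is uniformly distributed, and Eq.~\eqref{eq:intro} is what one would predict by combining Ref.~\cite{KKS} with Refs.~\cite{Sun,JP}. For $\beta=1$ the chain has a singular long-range interaction. We show that it depends continuously on the noise that drives it, which reduces both values of $\beta$ to one deterministic problem. Related ideas are the $\beta=\infty$ limit of Ref.~\cite{GoM} and the dynamical approach to Jack polynomials of Ref.~\cite{GH}. To keep \emph{every} eigenvalue below its prescribed level, we adapt the barrier argument of Ref.~\cite{BSS}.

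Sec.~\ref{sec:setting} describes the models. Sec.~\ref{sec:method} presents the method and the asymptotics of the domination probability. These are applied to the sum in Sec.~\ref{sec:sum}, to the product in Sec.~\ref{sec:prod} and to invariant ensembles in Sec.~\ref{sec:walls}. App.~\ref{app:step} contains two lemmas on a single rank-one addition. The upper and lower bounds are proved in Apps.~\ref{app:upper} and~\ref{app:lower}.

\section{Fixed matrices and invariant ensembles}\label{sec:setting}

Throughout, $\Um$ is Haar distributed on $\mathsf{O}(N)$ if $\beta=1$ and on $\mathsf{U}(N)$ if $\beta=2$, and we set
\[
\theta:=\beta/2 .
\]
Spectra are listed in \emph{increasing} order, and inequalities between them hold coordinatewise. We write $\Delta(a)=\prod_{i<j}(a_j-a_i)$.

\subsection{Fixed spectra and their profiles}

A \emph{profile} is a bounded nondecreasing function on $(0,1)$, that is, the quantile function of a compactly supported probability measure. For spectra $a=a^N\in\R^N$, we write $a\to f$ if the $a_i$ are bounded uniformly in $N$ and the step functions $s\mapsto a_{\lceil Ns\rceil}$ converge to $f$ in $L^1$. For bounded spectra this is the weak convergence of the empirical measure, so outliers are allowed. The logarithmic energy is
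\[
\Sigma(f):=\int_0^1\!\!\int_0^1\log|f(s)-f(s')|\,\dd s\,\dd s'\in[-\infty,\infty).
\]
Truncating the logarithm from below shows that $\Sigma$ is upper semicontinuous on $L^1$, and that $L^1$ convergence of the step functions alone implies
\begin{equation}\label{eq:usc}
\limsup_{N\to\infty}\frac{2}{N^2}\log\Delta(a)\le\Sigma(f).
\end{equation}
We call $a\to f$ \emph{regular} if $2N^{-2}\log\Delta(a)\to\Sigma(f)>-\infty$. By uniform integrability, this holds as soon as $a_{i+1}-a_i\ge\delta/N$ for some fixed $\delta>0$.

\subsection{Invariant ensembles with a wall}\label{sec:ensembles}

Let $D=(w_-,w)$ with $-\infty\le w_-<w\le\infty$. The point $w$ is the wall of Ref.~\cite{MP}. Let $V$ be continuous on $D$. We assume that $V$ has a limit in $(-\infty,\infty]$ at each finite end of $D$, and that $V(r)/\log|r|\to\infty$ at each infinite end. A matrix from the ensemble $\Prob_{V,w}$ has Haar distributed eigenvectors, and independent of them eigenvalues in $D$ with density
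\[
Z_N^{-1}\,\Delta(a)^{2\theta}\,e^{-\theta N\sum_iV(a_i)} .
\]
We use the following standard facts, see Refs.~\cite{BAG,AGZ} and, for walls and boundary singularities, Ref.~\cite{WZ}. The empirical measure satisfies a large deviation principle in the weak topology, with speed $\theta N^2$ and good rate function
\begin{equation}\label{eq:I}
I(\mu)=\int V\dd\mu-\iint\log|r-r'|\,\dd\mu(r)\dd\mu(r')-c_V ,\qquad c_V=-\lim_{N\to\infty}\frac{\log Z_N}{\theta N^2}.
\end{equation}
The function $I$ has a unique zero, the equilibrium measure, which has compact support.

\section{The interlacing method}\label{sec:method}

\subsection{Notation}

For two spectra $a,b\in\R^N$, define the \emph{domination probability}
\begin{equation}
p_N(a,b):=\Prob\big[\Um\Diag(b)\Um^*\le\Diag(a)\big],
\end{equation}
where $\le$ is the order of quadratic forms. It is nondecreasing in $a$, nonincreasing in $b$, and invariant under a common translation. By Weyl's inequalities it vanishes unless $b\le a$.

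For a spectrum $y$ and \emph{weights} $\xi\in(0,\infty)^N$, let $T(y,\xi)$ be the spectrum of $\Diag(y)+\sqrt{\xi}\sqrt{\xi}^{\mathsf T}$. It is nondecreasing in $y$. If $y$ is simple, $y'=T(y,\xi)$ is determined by the secular equation
\begin{equation}\label{eq:secular}
\prod_i\frac{z-y_i'}{z-y_i}=1-\sum_i\frac{\xi_i}{z-y_i},\qquad\text{that is}\qquad \xi_i=(y_i'-y_i)\prod_{j\ne i}\frac{y_j'-y_i}{y_j-y_i}.
\end{equation}
The map $\xi\mapsto y'$ is a bijection onto the \emph{interlacing} vectors, $y_1<y_1'<y_2<\dots<y_N<y_N'$. We have $\sum_i\xi_i=\sum_i(y_i'-y_i)$ and $\prod_i\xi_i=Q(y,y')\Delta(y')/\Delta(y)$, where
\begin{equation}\label{eq:Q}
Q(y,y'):=\frac{\prod_{i,j}|y_j'-y_i|}{\Delta(y)\Delta(y')}=\prod_i(y_i'-y_i)\prod_{i<j}\Big(1-\frac{(y_i'-y_i)(y_j'-y_j)}{(y_j-y_i)(y_j'-y_i')}\Big).
\end{equation}
Each factor of the last product lies in $(0,1)$.

\subsection{Idea of the method: an exact representation}

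Let $n:=N-1+1/\theta$, so that $n=N+1$ in the real case and $n=N$ in the complex case. An array of weights $(\xi^k_i)$, with $0\le k<n$, drives a \emph{chain} $y^{k+1}=T(y^k,\xi^k)$. We give such arrays the infinite measure
\[
\M(\dd\xi):=\prod_{k,i}\frac{(\xi_i^k)^{\theta-1}}{\Gamma(\theta)}\,\dd\xi_i^k .
\]

\begin{lemma}\label{lem:exact}
For the chain started from a simple spectrum $y^0=b$,
\begin{equation}\label{eq:exact}
\M[y^n\in\dd a]=\kappa_N\,\Delta(a)^{2\theta}\,p_N(a,b)\,\dd a,\qquad \frac{\log\kappa_N}{\theta N^2}=\frac32-\log(\theta N)+o(1),
\end{equation}
where $\kappa_N$ depends only on $N$ and $\theta$.
\end{lemma}

\begin{proof}
Give $\mathbf v_0,\dots,\mathbf v_{n-1}$ the Lebesgue measure on $\R^N$ or $\mathbb C^N$, normalized by $\int e^{-|\mathbf v|^2}\dd\mathbf v=1$. Put $\mathbf X_0=\Diag(b)$ and $\mathbf X_{k+1}=\mathbf X_k+\mathbf v_k\mathbf v_k^*$. By rotation invariance, the squared moduli of the coordinates of $\mathbf v_k$ in an eigenbasis of $\mathbf X_k$ are distributed according to $\M$. The spectra of the $\mathbf X_k$ form the corresponding chain.

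By Wishart's formula \cite{For}, $\mathbf W=\sum_k\mathbf v_k\mathbf v_k^*$ has density proportional to $(\det\mathbf W)^{\theta(n-N+1)-1}$ on the positive cone. Our choice of $n$ makes the exponent zero. Hence $\mathbf X_n$ is distributed according to a multiple of the Lebesgue measure on $\{\mathbf X\ge\Diag(b)\}$. Integrating out its eigenvectors gives the formula. To find the constant, take $\mathbf X_0=0$ and integrate $e^{-\Tr\mathbf W}$. The Laguerre form of Selberg's integral \cite{For} gives
\[
\kappa_N^{-1}=\frac1{N!}\prod_{j=0}^{N-1}\frac{\Gamma(1+j\theta)\,\Gamma(1+(j+1)\theta)}{\Gamma(1+\theta)},
\]
and Stirling's formula concludes.
\end{proof}

Along a chain the Vandermonde determinants telescope:
\begin{equation}\label{eq:telescope}
\frac1{N^2}\sum_{k,i}\log(N\xi_i^k)=\Ent_N(y)+\frac{1}{N^2}\log\frac{\Delta(y^n)}{\Delta(y^0)},\qquad \Ent_N(y):=\frac1{N^2}\sum_k\log\big[N^NQ(y^k,y^{k+1})\big].
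\end{equation}
We shall see that only local averages of the weights influence the macroscopic trajectory. Once these averages are fixed, the remaining integral is a Dirichlet integral. One is left with the maximization of $\Ent_N$, in which $\beta$ no longer appears.

\subsection{Asymptotic behavior of the domination probability}

Let $f,g$ be profiles. A bounded function $h(t,s)$ on the unit square is a \emph{surface from $g$ to $f$} if
\begin{itemize}
\item $t\mapsto h(t,\cdot)$ is continuous from $[0,1]$ to $L^1$, with $h(0,\cdot)=g$ and $h(1,\cdot)=f$;
\item the distributions $\partial_th$ and $(\partial_s-\partial_t)h$ are nonnegative measures in the open square.
\end{itemize}
The second condition is the continuous form of interlacing. Let $u$ and $v$ be the densities of the absolutely continuous parts of these two measures. The \emph{entropy} of $h$ is
\begin{equation}\label{eq:entropy}
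\Ent(h):=\int_0^1\!\!\int_0^1\Lambda(u,v)\,\dd t\,\dd s,\qquad \Lambda(u,v):=\log\Big[\frac{u+v}{\pi}\sin\frac{\pi u}{u+v}\Big],
\end{equation}
with $\Lambda=-\infty$ if $uv=0$. The function $e^\Lambda$ is nonnegative, concave and homogeneous of degree one. Therefore $\Lambda$ is concave and nondecreasing in each variable. Also $\Lambda(u,v)\le\log u$, so $\Ent(h)\le\log\int(f-g)$. When $\Sigma(f)$ and $\Sigma(g)$ are finite, we put
\begin{equation}\label{eq:J0}
J_0(f,g):=\frac{1+\Sigma(f)+\Sigma(g)}2-\sup\big\{\Ent(h):\ h\text{ a surface from $g$ to $f$}\big\}.
\end{equation}
For general profiles, let $f^\delta(s)=f(s)+\delta s$, which has finite energy, and put
\begin{equation}\label{eq:J}
J(f,g):=\lim_{\delta\downarrow0}J_0(f^\delta,g^\delta).
\end{equation}

\begin{theorem}\label{thm:main}
Let $f,g$ be profiles with $\essinf(f-g)>0$. The limit \eqref{eq:J} exists and is finite, and it equals $J_0(f,g)$ when $\Sigma(f)$ and $\Sigma(g)$ are finite. If $a\to f$, $b\to g$ and $\liminf_N\min_i(a_i-b_i)>0$, then for $\beta=1,2$
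\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac1{\theta N^2}\log p_N(a,b)=-J(f,g).
\end{equation}
The function $J$ is nonincreasing in $f$ and nondecreasing in $g$. The function $x\mapsto J(f+x,g)$ is convex for $x>-\essinf(f-g)$. In particular, $J$ is continuous for the uniform norm.
\end{theorem}

The proof rests on two bounds, established in Apps.~\ref{app:upper} and~\ref{app:lower}.

\begin{proposition}\label{prop:upper}
If $a\to f$ and $b\to g$ are regular, then $\limsup(\theta N^2)^{-1}\log p_N(a,b)\le-J_0(f,g)$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $a\to f$ and $b\to g$, with $b\le a$ and $\Sigma(f),\Sigma(g)$ finite. Then, for every $\varepsilon>0$, $\liminf(\theta N^2)^{-1}\log p_N(a+\varepsilon,b)\ge-J_0(f,g)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_i-b_i\ge\kappa>0$ for large $N$. Such sequences exist with $\kappa=\essinf(f-g)$: average $f$ and $g$ over intervals of length $1/N$. Put $j_\delta(x)=J_0(f^\delta+x,g^\delta)$. This function is convex, because $\Ent$ is concave and $\Sigma$ is translation invariant.

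It is also finite for $x>-\kappa$. Indeed, let $c=\min(\delta/2,x+\kappa)$, $\tilde f=f^\delta+x-c-2cs$ and $\tilde g=g^\delta-2cs$. These are profiles with $\tilde g\le\tilde f$. Setting $\tilde g=+\infty$ on $[1,\infty)$, the function
\[
h(t,s)=\min\{\tilde f(s),\tilde g(s+t)\}+c\,(t+2s)
\]
is a surface from $g^\delta$ to $f^\delta+x$ with $u,v\ge c$.

Let $L^-(x)\le L^+(x)$ be the lower and upper limits of $-(\theta N^2)^{-1}\log p_N(a+x,b)$. They are nonnegative and nonincreasing. The sequences $a^\delta_i=a_i+\delta i/N$ and $b^\delta_i=b_i+\delta i/N$ are regular, and
\[
p_N(a^\delta+x-\delta,b^\delta)\le p_N(a+x,b)\le p_N(a^\delta+x+\delta,b^\delta).
\]
For $x-2\delta>-\kappa$, the two propositions give
\[
j_\delta(x+\delta)\le L^-(x)\le L^+(x)\le j_\delta(x-2\delta).
\]
Thus $L^\pm$ are finite on $(-\kappa,\infty)$, and $0\le j_\delta(x)\le L^-(x-\delta)$ for small $\delta$. As $\delta\downarrow0$, the convex functions $j_\delta$ are therefore locally uniformly bounded, hence locally uniformly Lipschitz. It follows that $L^-=L^+=\lim_\delta j_\delta$ on $(-\kappa,\infty)$. This proves the existence of $J$, Eq.~\eqref{eq:main} and convexity. Monotonicity is inherited from $p_N$.

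Finally, let $\Sigma(f)$ and $\Sigma(g)$ be finite. Proposition~\ref{prop:lower} gives $J(f+\varepsilon,g)\le J_0(f,g)$, so $J\le J_0$. Since $\Sigma(f^\delta)\ge\Sigma(f)$, Eq.~\eqref{eq:usc} shows that $a^{\delta_N}\to f$ and $b^{\delta_N}\to g$ are regular if $\delta_N\to0$ slowly enough. Applying Eq.~\eqref{eq:main} and Proposition~\ref{prop:upper} to these sequences gives $J\ge J_0$.
\end{proof}

\note{Remark (hydrodynamic form)} For a smooth surface with $u,v>0$, regard $\rho=1/\partial_sh$ and $\chi=\partial_th/\partial_sh$ as functions of $t$ and of the position $r=h(t,s)$. Then
\[
\partial_t\rho+\partial_r\chi=0,\qquad \Ent=\iint\rho\,\log\frac{\sin\pi\chi}{\pi\rho}\,\dd r\,\dd t .
\]
As in Refs.~\cite{ST,JP}, the Euler--Lagrange equation is the complex Burgers equation $\partial_t\phi+\phi\,\partial_r\phi=0$, here for $\phi=e^{\mathrm i\pi\chi}\sin(\pi\chi)/(\pi\rho)$. In this sense Eq.~\eqref{eq:J0} is to the left tail what Matytsin's formula \cite{Mat,GZ} is to the full-rank spherical integral. We do not use this form.

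\section{Left large deviation for the sum}\label{sec:sum}

Let $\A=\Diag(a)$ and $\B=\Diag(b)$, where $a\to f_A$ and $b\to f_B$ are the profiles of two measures $\mu_A$ and $\mu_B$. We consider
\[
\Cm=\A+\Um\B\Um^*,
\]
and denote by $\mathrm c_+$ the right edge of the free convolution $\mu_A\boxplus\mu_B$. By Weyl's inequalities, the smallest possible value of $\lmax(\Cm)$ is $x_N:=\max_i(a_{N+1-i}+b_i)$. Its macroscopic counterpart is
\[
x_*:=\esssup_s\,\big[f_A(1-s)+f_B(s)\big]\le\liminf_Nx_N .
\]
One has $x_N\to x_*$, for instance, when $a_i$ and $b_i$ are the infima of the profiles on $(\frac{i-1}N,\frac iN)$. We call these the \emph{lower quantiles}.

\subsection{Expression for the rate function}

\begin{theorem}\label{thm:sum}
For $x>x_*$, let
\begin{equation}\label{eq:Psisum}
\Psi_{\mu_A,\mu_B}(x):=J\big(x-f_A(1-\cdot),\,f_B\big).
\end{equation}
For $\beta=1,2$ and every $x>\limsup_Nx_N$,
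\begin{equation}\label{eq:LDP}
\lim_{N\to\infty}\frac1{\theta N^2}\log\Prob[\lmax(\Cm)\le x]=-\Psi_{\mu_A,\mu_B}(x).
\end{equation}
For $x<\liminf_Nx_N$, the probability is zero for large $N$. On $(x_*,\infty)$ the function $\Psi_{\mu_A,\mu_B}$ is finite and convex. It is strictly decreasing up to $\mathrm c_+$ and vanishes from there on.
\end{theorem}

\begin{proof}
The event is $\Um\B\Um^*\le x-\A$, so Theorem~\ref{thm:main} gives everything but the last sentence. To prove that sentence we may take $\beta=2$ and choose the spectra freely.

Choose them inside the supports of $\mu_A$ and $\mu_B$. Strong asymptotic freeness \cite{CM} states that $\lmax(\Cm)\to\mathrm c_+$ almost surely. Hence $\limsup x_N\le\mathrm c_+$, and $\Psi_{\mu_A,\mu_B}(x)=0$ for $x>\mathrm c_+$.

For $x_*<x<\mathrm c_+$, choose the lower quantiles. The function $N^{-1}\Tr(\Cm-x)_+$ of $\Um$ is $O(N^{-1/2})$-Lipschitz for the Hilbert--Schmidt norm, and its mean has a positive limit. By concentration of the Haar measure \cite[Sec.~4.4]{AGZ}, it vanishes with probability at most $e^{-cN^2}$. Thus $\Psi_{\mu_A,\mu_B}(x)>0$. Strict monotonicity follows from convexity.
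\end{proof}

\note{Remark (local form)} By strict monotonicity, for $\limsup x_N<x<\mathrm c_+$ and any $\varepsilon>0$ the event $\{x-\varepsilon<\lmax(\Cm)\le x\}$ has the same rate.

\note{Remark (outliers)} Outliers of $\A$ or $\B$ can raise $x_N$ and make a deviation impossible. Above this threshold they do not change the rate.

\subsection{Examples}

\noindent\textit{Example (two flat spectra):} Let $\mu_A$ and $\mu_B$ be uniform on $[0,1]$. Then $x_*=1$, and both energies equal $-3/2$. For $x=1+\varepsilon$ with $0<\varepsilon<1$, the plane $h=s+\varepsilon t$ is a surface between the two profiles, and every such surface has $\Ent\le\log\varepsilon$. Hence
\[
-1-\log\varepsilon\;\le\;\Psi_{\mu_A,\mu_B}(1+\varepsilon)\;\le\;-1-\log\frac{\sin\pi\varepsilon}{\pi}.
\]
This determines the far left tail up to $O(\varepsilon^2)$.

\note{Example (interlaced atoms)} Let $f$ and $g$ take the values $\alpha_j$ and $\gamma_j$ on the same consecutive intervals, of lengths $m_j$, with $\gamma_1<\alpha_1<\gamma_2<\alpha_2<\cdots$. Since $J$ does not depend on $\beta$, we can compute it from Theorem~2.3 of Ref.~\cite{KKS}. For unitary $\Um$ and $q\ge0$, that theorem reads
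\[
\mathbb E\big[\det(\A-\Um\B\Um^*)^q\,\mathbf 1_{\A>\Um\B\Um^*}\big]=\prod_{i=0}^{N-1}\binom{q+N-1}{i}^{-1}\ \frac{\det\big[(a_i-b_j)_+^{q+N-1}\big]}{\Delta(a)\Delta(b)},
\]
understood as a limit when eigenvalues coincide. For $q=0$ our matrix is block triangular. Its diagonal block of size $N_j\sim m_jN$ is evaluated by the same formula in dimension $N_j$, with $q=N-N_j$. Writing $H(r)=-r\log r-(1-r)\log(1-r)$, we obtain
\[
J=\frac12-\sum_j\Big[\int_0^{m_j}\!H(r)\,\dd r+m_j(1-m_j)\log(\alpha_j-\gamma_j)\Big]+\sum_{i<j}m_im_j\log\big[(\alpha_j-\alpha_i)(\gamma_j-\gamma_i)\big].
\]
For the sum of two projections of rank $N/2$, this gives the rate $-\frac12\log(x-1)$ on $(1,2)$, as can be checked on the Jacobi ensemble.

\section{Left large deviation for the product}\label{sec:prod}

We now assume in addition that $\A$ and $\B$ are positive semi-definite, and consider
\[
\Cm=\A^{1/2}\Um\B\Um^*\A^{1/2}.
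\]
Here $\mathrm c_+$ is the right edge of $\mu_A\boxtimes\mu_B$, and we set $x_N:=\max_ia_{N+1-i}b_i$ and $x_*:=\esssup_sf_A(1-s)f_B(s)$.

\begin{theorem}\label{thm:prod}
For $x>x_*$, let
\begin{equation}\label{eq:Psiprod}
\Psi_{\mu_A,\mu_B}(x):=J\Big(\frac{x}{x+f_A(1-\cdot)},\,\frac{f_B}{1+f_B}\Big).
\end{equation}
Then Eq.~\eqref{eq:LDP} holds for $\beta=1,2$ and every $x>\limsup_Nx_N$. For $x<\liminf_Nx_N$, the probability is zero for large $N$. On $(x_*,\infty)$ the rate is finite, continuous and nonincreasing, and it vanishes if and only if $x\ge\mathrm c_+$. If $\inf f_A>0$, then
\begin{equation}\label{eq:Psiprod2}
\Psi_{\mu_A,\mu_B}(x)=J\big(x/f_A(1-\cdot),\,f_B\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $x>0$, $\B'=\Um\B\Um^*$ and $\mathbf S=\A^{1/2}(x+\A)^{-1/2}$. Conjugating by $(x+\A)^{-1/2}$, the event $\Cm\le x$ becomes $\mathbf S(1+\B')\mathbf S\le1$. This is equivalent to $\mathbf S^2\le(1+\B')^{-1}$, that is, to
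\[
\B'(1+\B')^{-1}\le x\,(x+\A)^{-1}.
\]
Since $\frac{x}{x+a}-\frac b{1+b}=\frac{x-ab}{(x+a)(1+b)}$, Theorem~\ref{thm:main} applies when $x>\limsup x_N$, and the event is empty when $x<x_N$. The zero set is found as in Theorem~\ref{thm:sum}, since Ref.~\cite{CM} also covers products. If $\inf f_A>0$, use the lower quantiles. The event is then also $\B'\le x\A^{-1}$, which gives Eq.~\eqref{eq:Psiprod2}.
\end{proof}

\note{Remark (one function for two operations)} The right tails of the sum and of the product require two different spherical integrals \cite{MP}. On the left, Eq.~\eqref{eq:Psiprod2} says that the rate of the product at $x$ is the rate at $0$ of the sum of $-x\A^{-1}$ and $\Um\B\Um^*$.

\note{Remark (singular factors)} Eq.~\eqref{eq:Psiprod} allows atoms at zero. It therefore covers the top eigenvalue of a corner of $\Um\B\Um^*$, by taking for $\A$ a projection. It also covers the top singular value of a product $\mathbf X\Um\mathbf Y$ of rectangular matrices, by taking $\A=\mathbf X^*\mathbf X$ and $\B=\mathbf Y\mathbf Y^*$.

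\section{Left large deviation for ensembles with a wall}\label{sec:walls}

In this section $\Cm$ is either the sum or the product, and $\Psi_{\mu,\nu}$ and $x_*(\mu,\nu)$ refer to the chosen operation. For the product, all spectra are nonnegative and $x>0$.

Let $\B$ be drawn from an ensemble of Sec.~\ref{sec:ensembles}, with rate function $I_B$. The matrix $\A$ is of one of two kinds.
\begin{itemize}
\item[(i)] It is drawn independently from such an ensemble, with rate function $I_A$.
\item[(ii)] It is fixed, with $a\to f_A$ and $a_N\to\sup f_A$. We then put $I_A(\mu_A)=0$ and $I_A=\infty$ elsewhere.
\end{itemize}

\subsection{Expression for the rate function}

\begin{theorem}\label{thm:ensembles}
Let
\begin{equation}\label{eq:annealed}
\Psi_C(x):=\inf\big\{I_A(\mu)+I_B(\nu)+\Psi_{\mu,\nu}(x)\big\},
\end{equation}
where $\mu,\nu$ range over compactly supported measures with $x_*(\mu,\nu)<x$, and $\inf\emptyset=\infty$. For $\beta=1,2$, the limit
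\[
\lim_{N\to\infty}\frac1{\theta N^2}\log\Prob[\lmax(\Cm)\le x]=-\Psi_C(x)
\]
holds for every $x$ in case (i). In case (ii) it holds wherever the nonincreasing function $\Psi_C$ is right-continuous, hence outside a countable set.
\end{theorem}

\begin{proof}
\emph{Two truncations.} Let $I(\nu)<\infty$, and let $g$ be the quantile function of $\nu$. Restrict $\nu$ to the quantiles in $[\varepsilon,1-\varepsilon]$. Define $\nu^\varepsilon$ by normalizing this restriction. Define $\nu_\varepsilon$ by doubling instead its part between the quantiles $\varepsilon$ and $3\varepsilon$. Since $\nu$ has no atoms, both measures have compact support inside $D$. By dominated convergence, $I(\nu^\varepsilon)$ and $I(\nu_\varepsilon)$ tend to $I(\nu)$. The profile $g_\varepsilon$ of $\nu_\varepsilon$ satisfies
\begin{equation}\label{eq:trunc}
g_\varepsilon\le\min\big\{\max\{g,g(3\varepsilon)\},\,g(1-\varepsilon)\big\}.
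\end{equation}

\emph{Lower bound.} Take $(\mu,\nu)$ as in Eq.~\eqref{eq:annealed}, with finite cost. By Eq.~\eqref{eq:trunc} and the continuity of $J$, we may assume that the measure attached to each random matrix has its support inside $D$.

In case (i), let $a$ and $b$ be the lower quantiles. In case (ii), fix $x'\in(x_*,x)$, and replace the lower quantile $b_i$ by its minimum with $x'-a_{N+1-i}$ for the sum, or with $x'/a_{N+1-i}$ for the product. This does not change the limiting profile. The $b_i$ stay in a compact subset of $D$, because $a_N\to\sup f_A$. In both cases $\limsup x_N<x$.

Now confine the $i$-th eigenvalue of $\B$ to an interval of length $\delta/(2N)$ starting at $b_i+\delta i/N-2\delta$. Do the same for $\A$ in case (i). All these configurations are regular, so their total probability is at least $\exp[-\theta N^2(I_A(\mu)+I_B(\nu)+o(1))]$ as $N\to\infty$ and then $\delta\to0$. They lie below $(a,b)$, and Theorem~\ref{thm:sum} or~\ref{thm:prod} concludes.

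\emph{Upper bound.} Let $P_N(a,b)$ be the probability of the event given the spectra. We cover a level set of $I_A+I_B$ by finitely many small balls and use the large deviation principle \eqref{eq:I}. It is then enough to prove that
\begin{equation}\label{eq:local}
\ell:=\liminf_N\frac{-\log P_N(a,b)}{\theta N^2}\ \ge\ \Psi_C(x)-I_A(\mu)-I_B(\nu)
\end{equation}
along any sequence of spectra whose empirical measures converge weakly to $\mu,\nu$, with $I_A(\mu)+I_B(\nu)<\infty$. We may assume $P_N>0$, so that $x_N\le x$. The only difficulty is that the spectra may be unbounded.

In case (i), we use the following fact: $p_N$ can only increase when the $m$ largest entries of both arguments are deleted. To see this, compress the inequality $\Um\Diag(b)\Um^*\le\Diag(a)$ to the first $N-m$ coordinates. The compressed left side is invariant in law, and by Cauchy interlacing its spectrum is at least $(b_1,\dots,b_{N-m})$. By symmetry the same holds for the $m$ smallest entries. We delete $\lfloor\varepsilon N\rfloor$ eigenvalues at both ends of both spectra, and get $\ell\ge(1-2\varepsilon)^2\Psi_{\mu^\varepsilon,\nu^\varepsilon}(x+\delta)$ for every $\delta>0$. Replacing $x+\delta$ by $x$ amounts to a small translation or dilation of $\nu^\varepsilon$, under which $I_B$ is continuous. Letting $\delta\to0$ and then $\varepsilon\to0$ gives Eq.~\eqref{eq:local}.

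In case (ii), fix $\delta>0$. For the sum, the function $\varphi(r)=Kr/(K-r)$ is operator monotone on $(-\infty,K)$, and $\varphi(r)\ge\max(r,-K)$. For large $K$ we have $\varphi(x-\A)\le x-\A+\delta$. Raising the $b_i$ to $\max(b_i,-K)$ therefore only requires replacing $x$ by $x+\delta$. For the product this step is not needed. Next take $\varepsilon$ so small that $g(3\varepsilon)\le\max(\inf g,-K)+\delta$. Lowering the $b_i$ to $\min(b_i,g(1-\varepsilon))$ can only increase $P_N$. The spectrum is now bounded, and by Eq.~\eqref{eq:trunc} its profile is at least $g_\varepsilon-\delta$. Hence
\[
\ell\ge\Psi_{\mu_A,\nu_\varepsilon}(x+C\delta)\ge\Psi_C(x+C\delta)-I_B(\nu_\varepsilon),
\]
where $C$ depends only on $\sup_N\|\A\|$. Let $\varepsilon\to0$ and then $\delta\to0$.
\end{proof}

\subsection{The role of the walls}

\begin{corollary}\label{cor:walls}
For the sum and for the product, the function $\Psi_C$ does not change when the wall of an ensemble is lowered to any position at or beyond the right edge of its equilibrium measure.
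\end{corollary}

\begin{proof}
Lowering the wall only restricts the infimum \eqref{eq:annealed} to measures supported on its left. Let $g_0$ be the equilibrium profile and $g$ any profile of finite cost. Between two given points, the increments of $\min(g,g_0)$ and $\max(g,g_0)$ lie between those of $g$ and $g_0$ and have the same sum. By concavity of the logarithm,
\[
I(\min(g,g_0))+I(\max(g,g_0))\le I(g)+I(g_0)=I(g).
\]
So replacing $g$ by $\min(g,g_0)$ increases neither $I$ nor $\Psi_{\mu,\nu}(x)$. The new profile satisfies the restriction.
\end{proof}

\note{Remark (a wall at the edge is not a fixed matrix)} In the right tail, Ref.~\cite{MP} identifies a fixed matrix with an ensemble whose wall is at the edge. This identification fails on the left. Consider the sum with $\A$ fixed. Let $V\in C^1(\R)$ have equilibrium measure $\mu_B$ in the absence of a wall, and let $x_*(\mu_A,\mu_B)<x<\mathrm c_+$. Translating $\mu_B$ by $-\varepsilon$ costs $o(\varepsilon)$, since this cost is differentiable in $\varepsilon$ and minimal at $0$. By Theorem~\ref{thm:sum}, it lowers $\Psi_{\mu_A,\mu_B}(x)$ by at least $c\varepsilon$. Hence $\Psi_C(x)<\Psi_{\mu_A,\mu_B}(x)$, even with the wall at the edge.

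\section{Conclusion}

We have obtained the left large deviation of the top eigenvalue, in the real and complex cases, for:
\begin{enumerate}
\item the sum of two randomly rotated matrices with bounded convergent spectra;
\item the product of two such matrices, when they are positive semi-definite;
\item the same operations on the invariant ensembles of Sec.~\ref{sec:ensembles}, outside a countable set of positions when one matrix is fixed.
\end{enumerate}
In the first two cases the result holds strictly above the deterministic threshold. All the rates are built from the single functional $J$, and walls at or beyond the edge play no role.

The third operation of Ref.~\cite{MP}, the sum of rectangular matrices, is not covered. A bound on a singular value is a two-sided constraint, for which we know no analogue of Lemma~\ref{lem:exact}. It would also be interesting to recover the spectral density of $\Cm$, conditioned on the deviation, from the optimal surface.

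\appendix

\section{Properties of one rank-one addition}\label{app:step}

\subsection{Continuity with respect to the weights}

\begin{lemma}\label{lem:stab}
Let $y^k$ and $\hat y^k$, $0\le k\le n$, be chains with the same simple starting point, driven by $\xi$ and $\hat\xi$. Suppose that, for all $k$,
\begin{itemize}
\item $y^k\in[-K,K]^N$, and both $\sum_i\xi_i^k$ and $\sum_i\hat\xi_i^k$ are at most $K$;
\item the measures $\sum_i\xi_i^k\delta_{y_i^k}$ and $\sum_i\hat\xi_i^k\delta_{y_i^k}$ are within bounded-Lipschitz distance $d$.
\end{itemize}
Then $\max_kN^{-1}\sum_i|\hat y_i^k-y_i^k|\le\omega_K(d)$, where $\omega_K$ does not depend on $N$ and $\omega_K(d)\to0$ as $d\to0$.
\end{lemma}

Both measures are carried by the points of the first chain. The second chain is not assumed to be bounded.

\begin{proof}
Let $F(r)=\sqrt{1+r^2}-1$. Consider one step, $y\to y'$ and $\hat y\to\hat y'$, and put $y''=T(y,\hat\xi)$. The matrices defining $\hat y'$ and $y''$ differ by $\Diag(\hat y-y)$. By Lidskii's theorem \cite[Ch.~III]{Bh}, the vector $\hat y'-y''$ is majorized by $\hat y-y$. Since $F$ is convex,
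\begin{equation}\label{eq:step}
\sum_iF(\hat y_i'-y_i')\le\sum_iF(\hat y_i-y_i)+\sum_ic_i\,(y_i''-y_i'),\qquad c_i=F'(\hat y_i'-y_i').
\end{equation}
We have $|c_i|\le1$, and
\[
|c_{i+1}-c_i|\le(y'_{i+1}-y'_i)+\int_{\hat y_i'}^{\hat y_{i+1}'}\sup_{|r'|\le K}F''(r-r')\,\dd r .
\]
So the total variation of $(c_i)$ is bounded in terms of $K$. By summation by parts, the last sum in Eq.~\eqref{eq:step} is at most $C_K\max_m|\sum_{i\le m}(y_i''-y_i')|$.

Let $\chi$ and $\hat\chi$ be the indicator functions of $\bigcup_i[y_i,y_i']$ and $\bigcup_i[y_i,y_i'']$. They are supported in $[-K,2K]$. By interlacing, the $m$-th partial sum equals $\int_{-\infty}^{y_{m+1}}(\hat\chi-\chi)$, with $y_{N+1}=\infty$. For $z>2K$, Eq.~\eqref{eq:secular} reads
\[
\exp\Big(-\int\frac{\chi(r)\,\dd r}{z-r}\Big)=1-\sum_i\frac{\xi_i}{z-y_i},
\]
and likewise for $\hat\chi$ and $\hat\xi$. Along any sequence with $d\to0$, every weak limit of $\hat\chi-\chi$ thus has zero Stieltjes transform, and vanishes. The primitives of $\hat\chi-\chi$ are $1$-Lipschitz, so they tend to zero uniformly.

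Each step therefore increases $\sum_iF(\hat y_i-y_i)$ by an amount that tends to zero with $d$, uniformly in $N$. Summing over at most $N+1$ steps and using Jensen's inequality gives the claim.
\end{proof}

\subsection{A sharp bound for the local entropy}

\begin{lemma}\label{lem:sine}
Let $y,y'\in\R^m$ interlace, let $S=\sum_i(y_i'-y_i)$, and let $L\ge(1+\varepsilon)(y_m'-y_1)$. Then
\[
\log Q(y,y')\le m\,\Lambda\Big(\frac Sm,\frac{L-S}m\Big)+C_\varepsilon ,
\]
where $C_\varepsilon$ depends only on $\varepsilon>0$.
\end{lemma}

\begin{proof}
By homogeneity we take $L=\pi$. Define $\tilde Q$ by the first expression in Eq.~\eqref{eq:Q}, with every difference replaced by its sine. The function
\[
R(z)=\prod_i\frac{\sin(z-y_i')}{\sin(z-y_i)}
\]
is $\pi$-periodic, and tends to $e^{\pm\mathrm iS}$ as $\operatorname{Im}z\to\pm\infty$. By interlacing, its residues at the $y_i$ have a common sign. Integration around a period strip shows that their moduli add up to $\sin S$. The same is true of the residues of $1/R$ at the $y_i'$. The product of these $2m$ moduli is $\tilde Q^2$. The inequality of arithmetic and geometric means gives
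\[
\tilde Q\le\Big(\frac{\sin S}{m}\Big)^m=\exp\Big[m\,\Lambda\Big(\frac Sm,\frac{\pi-S}m\Big)\Big].
\]
Let $\psi(r)=\log(\sin r/r)$, and let $\chi$ be the indicator function of $\bigcup_i[y_i,y_i']$. Two integrations by parts give
\[
\log Q-\log\tilde Q=\frac12\iint\psi''(r-r')\chi(r)\chi(r')\,\dd r\,\dd r' .
\]
This is bounded in terms of $\varepsilon$, because $\psi$ is smooth on $|r|\le\pi/(1+\varepsilon)$.
\end{proof}

\section{The upper bound}\label{app:upper}

We prove Proposition~\ref{prop:upper}. We work along a subsequence that realizes the upper limit, and may assume $p_N(a,b)>0$.

\subsection{Averaging the weights}

Let $E=\{a+r:\ 0\le r_1\le\dots\le r_N\le1/N\}$. On $E$, both $\Delta$ and $p_N(\cdot,b)$ are at least their values at $a$. For the chain started at $b$, Lemma~\ref{lem:exact} gives
\begin{equation}\label{eq:up1}
\kappa_N\,\Delta(a)^{2\theta}\,p_N(a,b)\le N^NN!\ \M[y^n\in E].
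\end{equation}
A chain ending in $E$ stays in a fixed interval $[-K,K]$, and by interlacing $\sum_i\xi_i^k\le2K$.

Cut $[-K,K]$ into $\lceil\sqrt N\rceil$ equal intervals. At each time $k$, group the indices $i$ according to the interval that contains $y_i^k$. For a nonempty group $G$, let $S_G$ be $\sum_{i\in G}\xi_i^k$ rounded up to a multiple of $1/N$. Put $\hat\xi_i^k=S_G/|G|$ for $i\in G$.

The groups consist of consecutive indices. The collection of all groups and all $S_G$ therefore takes at most $\exp O(N^{3/2}\log N)$ values. By Dirichlet's integral and $\Gamma(1+z)\ge(z/e)^z$, the arrays that give any one value have $\M$-measure at most
\[
\prod_{k,G}\frac{S_G^{\theta|G|}}{\Gamma(1+\theta|G|)}\le\prod_{k,i}\Big(\frac{e\,\hat\xi_i^k}{\theta}\Big)^\theta .
\]
Choose a chain $y$ ending in $E$ for which the right side is largest. Let $\hat y$ be the chain started at $b$ and driven by the corresponding $\hat\xi$. Lemma~\ref{lem:stab} applies with $d=O(N^{-1/2})$, so $\max_kN^{-1}\sum_i|\hat y_i^k-y_i^k|\to0$. By Eqs.~\eqref{eq:telescope} and~\eqref{eq:usc} and the regularity of $b$,
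\[
\frac{\log\M[y^n\in E]}{\theta N^2}\le1-\log(\theta N)+\Ent_N(\hat y)+\frac{\Sigma(f)-\Sigma(g)}2+o(1).
\]
Together with Eqs.~\eqref{eq:exact} and~\eqref{eq:up1} and the regularity of $a$, this gives
\begin{equation}\label{eq:up2}
\frac{\log p_N(a,b)}{\theta N^2}\le\Ent_N(\hat y)-\frac{1+\Sigma(f)+\Sigma(g)}2+o(1).
\end{equation}

\subsection{Passing to the limit}

The step functions $s\mapsto y^k_{\lceil Ns\rceil}$ are bounded and monotone, and they move by at most $2K/N$ in $L^1$ at each step. Along a further subsequence, $y^{\lfloor nt\rfloor}_{\lceil Ns\rceil}$ therefore converges in $L^1(\dd s)$, uniformly in $t$, to a function $h$. The chain $\hat y$ has the same limit. Place the index $(k,i)$ at the point $(k/n,(i-1)/N)$, and consider the positive measures
\[
\mathsf u_N=\frac1N\sum_{k,i}(\hat y_i^{k+1}-\hat y_i^k)\,\delta_{(k,i)},\qquad \mathsf v_N=\frac1N\sum_{k,\,i<N}(\hat y_{i+1}^k-\hat y_i^{k+1})\,\delta_{(k,i)} .
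\]
By summation by parts, they converge vaguely in the open square to $\mathsf u=\partial_th$ and $\mathsf v=(\partial_s-\partial_t)h$. In particular $h$ is a surface from $g$ to $f$. By Eq.~\eqref{eq:up2}, it remains to show that $\limsup\Ent_N(\hat y)\le\Ent(h)$.

Divide the square into $m^2$ equal cells. At each time, this cuts the indices into $m$ rows. The pair factors in Eq.~\eqref{eq:Q} are less than one, so $Q$ is at most the product of the $Q$'s of these rows.

In the cells that touch the boundary of the square, we use $Q\le\prod_i(y_i'-y_i)$. The total mass of $\mathsf u_N$ is bounded. By Jensen's inequality, these cells contribute at most $C(\log m)/m$ to $\Ent_N(\hat y)$.

For a row $i_1\le i\le i_2$ of an inner cell, we use Lemma~\ref{lem:sine} with $L=(1+\varepsilon)(\hat y^k_{i_2+1}-\hat y^k_{i_1})$. Put $\Lambda_\varepsilon(u,v)=\Lambda(u,v+\varepsilon(u+v))$. This function is again concave, nondecreasing and at most $\log u$. By Jensen's inequality over $k$, an inner cell $c$ containing $N_c$ points contributes at most
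\[
\frac{N_c}{N^2}\,\Lambda_\varepsilon\Big(\frac{N^2}{N_c}\mathsf u_N(c),\frac{N^2}{N_c}\mathsf v_N(c)\Big)+o(1).
\]
Here $N_c/N^2\to m^{-2}$. Moreover $\limsup\mathsf u_N(c)\le\mathsf u(\bar c)$, where $\bar c$ is the closed cell, and likewise for $\mathsf v_N$. Let $u_m$ and $v_m$ equal $m^2\mathsf u(\bar c)$ and $m^2\mathsf v(\bar c)$ on each inner cell $c$. Then
\[
\limsup_N\Ent_N(\hat y)\le\iint_{\text{inner cells}}\Lambda_\varepsilon(u_m,v_m)+C\,\frac{\log m}m .
\]
As $m\to\infty$, the differentiation theorem for measures gives $(u_m,v_m)\to(u,v)$ almost everywhere. The $u_m$ are bounded in $L^1$, so the positive parts of the integrands are uniformly integrable. By Fatou's lemma, $\limsup_N\Ent_N(\hat y)\le\iint\Lambda_\varepsilon(u,v)$. Monotone convergence as $\varepsilon\downarrow0$ completes the proof. \qed

\section{The lower bound}\label{app:lower}

We prove Proposition~\ref{prop:lower}, with $3\varepsilon$ in place of $\varepsilon$. Fix a surface $h$ from $g$ to $f$ with $\Ent(h)>-\infty$, and a subsequence that realizes the lower limit. We first build a deterministic chain close to $h$, and then randomize its weights. Lemma~\ref{lem:stab} controls all but $o(N)$ particles of the random chain. A barrier argument takes care of the others.

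\subsection{A reference chain}

Cut $\{1,\dots,N\}$ into a bounded number $q$ of consecutive blocks $G_j=(i_{j-1},i_j]$, on each of which both $a$ and $b$ vary by at most $\varepsilon$. Along a further subsequence, $q$ is constant and
\[
i_j/N\to s_j,\qquad a_{i_j}\to\bar a_j,\qquad b_{i_j}\to\bar b_j\le\bar a_j .
\]
Call the block $j$ \emph{thick} if $s_j>s_{j-1}$, and \emph{thin} otherwise. On the strip $\Omega_j=[0,1]\times[s_{j-1},s_j]$ of a thick block, $\bar b_j-\varepsilon\le h\le\bar a_j$ almost everywhere.

Fix a small $\eta>0$. For a thick block, let $\pi_j$ be the homothety of ratio $1-\eta$ about the center of $\Omega_j$, and put $h_j^0=(h*\varphi)\circ\pi_j$. Here $\varphi$ is a smooth probability density, common to all blocks. Its support is so close to the origin that $h_j^0$ is defined near $\Omega_j$ and only involves values of $h$ inside $\Omega_j$. For a thin block, put
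\[
h_j^0(t,s)=\max\{\bar b_j-\varepsilon,\ h^0_{j'}(t,s_{j'})\}+C_1(s-s_j).
\]
Here $j'$ is the last thick block before $j$, and that term is omitted if there is none. The constant $C_1$ bounds the time derivatives of the $h^0_{j'}$. By construction,
\[
\bar b_j-\varepsilon\le h_j^0(t,s_j)\le\bar a_j,\qquad h_j^0(t,s_j)\le h_{j+1}^0(t,s_j).
\]
Finally set
\[
h_j=h_j^0+\eta\,(t+2s+j),\qquad r_i^k=h_j(k/N,i/N)\quad\text{for }i\in G_j,\ 0\le k\le n .
\]
Below, constants may depend on all fixed parameters but not on $N,k,i$, and the terms $o(1)$ are uniform in $k$ and $i$. For large $N$, the array $r$ has the following properties.
\begin{itemize}
\item[(R1)] Inside a block, $r_i^{k+1}-r_i^k$ and $r_{i+1}^k-r_i^{k+1}$ lie in $[\eta/N,C/N]$.
\item[(R2)] Between blocks, $r^k_{i_j+1}-r^{k+1}_{i_j}\ge\eta-o(1)$.
\item[(R3)] We have $r^0\ge b-\varepsilon$. If $\eta(q+4)<\varepsilon$, then $r^n_{i_j}+\eta/2\le a_i+2\varepsilon$ for all $i\in G_j$.
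\end{itemize}
In particular $r$ is a chain. Its end points are regular, say $r^0\to g_\eta$ and $r^n\to f_\eta$. As $\eta\to0$, $g_\eta\to g$ and $f_\eta\to f$ in $L^1$.

We next compute $\Ent_N(r)$ from Eq.~\eqref{eq:Q}. By (R1) and (R2), the logarithm of the factor attached to a pair $(i,i+d)$ is $O(d^{-2})$. For fixed $d$, inside a thick block, this factor is $1-\chi^2/d^2+o(1)$, where $\chi=\partial_th_j/\partial_sh_j$. Euler's product $\prod_{d\ge1}(1-\chi^2/d^2)=\sin(\pi\chi)/(\pi\chi)$ then gives
\begin{equation}\label{eq:Eeta}
\Ent_N(r)\to\Ent_\eta:=\sum_{j\text{ thick}}\iint_{\Omega_j}\Lambda\big(\partial_th_j,(\partial_s-\partial_t)h_j\big).
\end{equation}
Since $\Lambda$ is concave and nondecreasing, the integrand is at least $\log(1-\eta)+(\Lambda(u,v)*\varphi)\circ\pi_j$. As $\Lambda(u,v)$ is integrable, $\liminf_{\eta\to0}\Ent_\eta\ge\Ent(h)$.

\subsection{Randomizing the weights}

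Let $\zeta_i^k$ be the weights that drive $r$, given by Eq.~\eqref{eq:secular}. In that product, an index $i+d$ in the same block as $i$ contributes $1+\chi/d+O(1/N)$, where $\chi=\chi_i^k\in[c,1-c]$. An index in another block contributes $1+O(1/N)$. For $i\in G_j$ we obtain, up to factors bounded above and below,
\begin{equation}\label{eq:weights}
N\zeta_i^k\asymp\Big(\frac{i_j-i+1}{i-i_{j-1}}\Big)^{\chi_i^k}.
\end{equation}
Put $\tilde\zeta_i^k=\zeta_i^k$ in thick blocks, and $\tilde\zeta_i^k=|G_j|/N^2$ in a thin block $G_j$. Eq.~\eqref{eq:weights} has the following consequences.
\begin{itemize}
\item[(W1)] $\sum_i|\tilde\zeta_i^k-\zeta_i^k|=o(1)$ and $\sum_i\log(\tilde\zeta_i^k/\zeta_i^k)=o(N)$.
\item[(W2)] The sum of $\tilde\zeta_i^k$ over any set of $m$ indices is at most $C(m/N)^c$.
\item[(W3)] $N\tilde\zeta_i^k=o(1)$ whenever $0\le i_j-i=o(N)$ for some $j$.
\end{itemize}

Fix a large $L$. Let $P_L$ be the probability that a Gamma variable of shape $\theta$ and scale one is at most $L$, and let $m_L$ be its mean given that event. Let the $\gamma_i^k$ be independent copies of the conditioned variable, and set $\xi_i^k=\tilde\zeta_i^k\gamma_i^k/m_L$. On the support of the law $\Prob$ of this array,
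\[
\frac{\dd\M}{\dd\Prob}=\prod_{k,i}P_L\,\big(\tilde\zeta_i^k/m_L\big)^\theta\,e^{\gamma_i^k}.
\]
By (W2), $\sum_i(\tilde\zeta_i^k)^2\le CN^{-c}$. Hoeffding's inequality and (W1) give an event $\mathcal G$, with $\Prob[\mathcal G]\to1$, on which
\begin{equation}\label{eq:good}
\max_{k,m}\Big|\sum_{i\le m}(\xi_i^k-\zeta_i^k)\Big|=o(1),\qquad \frac1{N^2}\sum_{k,i}\gamma_i^k=m_L+o(1).
\end{equation}
As $L\to\infty$, $P_L\to1$ and $m_L\to\theta$. Using (W1) and Eqs.~\eqref{eq:telescope} and~\eqref{eq:Eeta}, we find
\begin{equation}\label{eq:low1}
\frac{\log\M[\mathcal G]}{\theta N^2}\ge1-\log(\theta N)+\Ent_\eta+\frac{\Sigma(f_\eta)-\Sigma(g_\eta)}2-e_L-o(1),
\end{equation}
where $e_L\to0$ as $L\to\infty$.

Let $y$ be the chain started at $r^0$ and driven by $\xi$. By Eq.~\eqref{eq:good} and summation by parts, Lemma~\ref{lem:stab} applies with $d=o(1)$ and with $r$ as the bounded chain. Hence, on $\mathcal G$,
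\begin{equation}\label{eq:close}
\max_k\frac1N\sum_i|y_i^k-r_i^k|=o(1).
\end{equation}

\subsection{The barrier}

Fix a block $j$ and put $z_k=r_{i_j}^k+\eta/2$. We claim that on $\mathcal G$, for large $N$ and all $k\le n$,
\begin{equation}\label{eq:barrier}
y^k_{i_j}<z_k\qquad\text{and}\qquad\Phi_k:=\sum_{i\le i_j}\frac1{z_k-y_i^k}\le\frac{2N}\eta+C_2k ,
\end{equation}
with a constant $C_2$ determined below. The quantity $\Phi_k$ is the potential of Ref.~\cite{BSS}, restricted to the particles below the barrier.

The claim holds for $k=0$. Assume it at time $k$, and write $z=z_{k+1}$. Let $\bar y_i=y_i^k$ for $i\le i_j$, and $\bar y_i=\max(y_i^k,r_i^k)$ for $i>i_j$. Let $\bar y'=T(\bar y,\xi^k)$, so that $y^{k+1}\le\bar y'$ by monotonicity. The $\bar y_i'$ are the zeros of
\[
R(z')=1-\sum_i\frac{\xi_i^k}{z'-\bar y_i}.
\]

We first show that $R(z)$ is positive. Let $\mathcal I=\{i\le i_j:\ \bar y_i>z-\eta/4\}$. This set consists of the last $|\mathcal I|$ indices up to $i_j$, and $|\mathcal I|=o(N)$ by Eq.~\eqref{eq:close}. By (W3), $\xi_i^k\le\tau/N$ on $\mathcal I$, with $\tau=o(1)$. These indices contribute at most $\tau\Phi_k/N=o(1)$ to the sum in $R(z)$.

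The other $\bar y_i$, and all the $r_i^k$, are at distance at least $\eta/4$ from $z$. By Eq.~\eqref{eq:close} and (W2), we can replace $\bar y_i$ by $r_i^k$ in the remaining sum, and restore the indices of $\mathcal I$, with an error $o(1)$. By Eq.~\eqref{eq:good}, we can then replace $\xi$ by $\zeta$. Therefore
\[
R(z)=\prod_i\frac{z-r_i^{k+1}}{z-r_i^k}+o(1)\ge c_0>0,
\]
because every factor is $1+O(1/N)$. The point $z$ lies between $\bar y_{i_j}$ and the next pole of $R$, if there is one. On that interval $R$ increases from $-\infty$. Hence $y^{k+1}_{i_j}\le\bar y'_{i_j}<z$.

To bound the potential, put $\sigma=\sum_{i\le i_j}(z-\bar y_i)^{-2}$. Then $R'(z)\le C+\tau\sigma/N$. In the identity
\[
\frac{R'(z)}{R(z)}=\sum_i\Big(\frac1{z-\bar y_i'}-\frac1{z-\bar y_i}\Big),
\]
the terms with $i>i_j$ are nonnegative. Also $z-z_k\ge\eta/N$, so $\sum_{i\le i_j}(z-\bar y_i)^{-1}\le\Phi_k-\eta\sigma/N$. It follows that
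\[
\Phi_{k+1}\le\sum_{i\le i_j}\frac1{z-\bar y_i'}\le\Phi_k-\frac{\eta\sigma}N+\frac{C+\tau\sigma/N}{c_0}\le\Phi_k+\frac C{c_0},
\]
as soon as $\tau\le c_0\eta$. The constants $C$ and $c_0$ do not depend on $C_2$. The choice $C_2=C/c_0$ closes the induction.

\subsection{End of the proof}

By Eq.~\eqref{eq:barrier} for every block, and by (R3), we have $y^n\le a+2\varepsilon$ on $\mathcal G$. Since $r^0\ge b-\varepsilon$, this gives $p_N(y^n,r^0)\le p_N(a+3\varepsilon,b)$. On $\mathcal G$ the end point $y^n$ also ranges over a set of volume at most $C^N$. By Eqs.~\eqref{eq:close} and~\eqref{eq:usc}, it satisfies $2N^{-2}\log\Delta(y^n)\le\Sigma(f_\eta)+o(1)$. Lemma~\ref{lem:exact} then gives
\[
\frac{\log\M[\mathcal G]}{\theta N^2}\le\frac32-\log(\theta N)+\Sigma(f_\eta)+\frac{\log p_N(a+3\varepsilon,b)}{\theta N^2}+o(1).
\]
We compare with Eq.~\eqref{eq:low1} and let $L\to\infty$:
\[
\liminf_N\frac{\log p_N(a+3\varepsilon,b)}{\theta N^2}\ge\Ent_\eta-\frac{1+\Sigma(f_\eta)+\Sigma(g_\eta)}2 .
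\]
Let $\eta\to0$, using the upper semicontinuity of $\Sigma$, and take the supremum over $h$. This gives the lower bound $-J_0(f,g)$. \qed

\end{document}
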